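# Online Convex-Concave Optimization over Finitely Many Games Is Exponentially Harder than Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every payoff in Online Convex-Concave Optimization is one of $k$ bounded games known in advance. A single player in this situation has regret $O(\sqrt{kT})$ on any action set. We show that two players cannot match this, even when they cooperate. For $n\times n$ games the minimax duality gap is
$$\Theta\big(\min\{T,\ \sqrt{T\log n},\ T\log k/\log T\}\big)$$
whenever $k$ is at least polylogarithmic in $\min\{T,\log n\}$. On unrestricted action sets, an average gap of $\varepsilon\ge k^{-1/7}$ therefore takes $k^{\Theta(1/\varepsilon)}$ rounds for small $\varepsilon$, against $O(k/\varepsilon^2)$ for one player. The separation begins at $k=2$: two known matrices force a gap of order $T^{1/2+c}$. Three force the full rate $\sqrt{T\log n}$ once $T$ is polylogarithmic in $n$.

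## 1 Introduction

Consider two players who face a sequence of zero-sum games. In round $t$ they choose $(x_t,y_t)$ from compact convex sets $X$ and $Y$. Only then do they learn the convex-concave payoff $f_t$, which player 1 pays to player 2. Meng and Liu (2023) call this Online Convex-Concave Optimization (OCCO) and evaluate it by the duality gap against a competitor sequence. We study the least demanding case, that of fixed competitors:
$$\text{Dual-Gap}_T:=\max_{u\in X,\,v\in Y}\sum_{t=1}^T\big(f_t(x_t,v)-f_t(u,y_t)\big).$$
This is the sum of the two players' external regrets. When $Y$ is a point, it is the regret of Online Convex Optimization (OCO).

Meng and Liu argue that OCCO runs parallel to OCO and should inherit its properties. The known rates support them, but those rates all depend on the size of the action sets. OCO has a second route to small regret. If only $k$ bounded losses are possible, the regret is $O(\sqrt{kT})$ however large the action set is.

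To test this property in OCCO, fix a *dictionary* of continuous convex-concave functions $g_1,\dots,g_k:X\times Y\to[-1,1]$, known to both players. In round $t$:

- the players choose $(x_t,y_t)$ together;
- the environment reveals an outcome $i_t\in\{1,\dots,k\}$, and $f_t=g_{i_t}$.

For $k=1$ the players use a saddle point and have no positive gap. For larger $k$ they face the same uncertainty as a single player, namely the next outcome. Can they profit from a small dictionary as one player does? Our answer is the following.

> *Two cooperating players need exponentially more rounds than one player to benefit from a small dictionary.*

Let $\mathcal V_T(k,n)$ be the minimax Dual-Gap for dictionaries of $k$ matrices of size $n\times n$, and let $\mathcal V_T(k)=\sup_n\mathcal V_T(k,n)$. We prove:

- If $k\ge(\log_2\min\{T,\log_2n\})^6$, then
$$\mathcal V_T(k,n)=\Theta\Big(\min\Big\{T,\ \sqrt{T\log n},\ \frac{T\log k}{\log T}\Big\}\Big).$$
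- $\mathcal V_T(2)=\Omega(T^{1/2+c})$ for an absolute constant $c>0$.
- $\mathcal V_T(2,n)=\Theta(\sqrt{T\log n})$ for $T\ge n$, and $\mathcal V_T(3,n)=\Theta(\sqrt{T\log n})$ for $T\ge(\log_2n)^{105}$.

The upper bounds follow from known methods, and the lower bounds are our contribution. They hold for randomized players against an oblivious environment. Fixed competitors have path length zero, so they also apply to the generalized duality gap under every path-length budget.

## 2 Related Work

Our question comes from the study of time-varying games, and our methods are closest to those of calibration. We discuss each in turn.

### 2.1 Time-Varying Zero-Sum Games

Cardoso et al. (2019) show that approaching the value of the cumulative game is incompatible with small individual regrets. Zhang et al. (2022) and Vyas and Bullins (2026) study further performance measures. For the generalized duality gap, Meng and Liu (2023) obtain the OCO rates in terms of path length and temporal variability. Meng et al. (2025) extend these rates to arbitrary competitor sequences.

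The lower bounds in the last two papers come from splitting the game into two OCO problems. Separable payoffs $\alpha_t(x)-\beta_t(y)$ from a dictionary of size $k$ cannot force more than $O(\sqrt{kT})$. To our knowledge, ours are the first lower bounds that exceed this rate.

### 2.2 Calibration

Foster and Vohra (1997, 1998) developed calibrated forecasting as a route to equilibrium play. For binary outcomes, Qiao and Valiant (2021) showed that the calibration error exceeds $\sqrt T$ polynomially. Noarov (2026) places its exponent between $0.58$ and $0.608$. In high dimension, Peng (2025) and Fishelson et al. (2025) proved superpolynomial lower bounds on the number of rounds. Fishelson and Mohri (2026) reach error $\varepsilon T$ in $k^{O(1/\varepsilon)}$ rounds using harmonic weights, and lower bounds of this form appear in *Sharp Bounds* (2027). A single decision maker does not need calibration to obtain small regret (Kleinberg et al., 2023).

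Calibration lower bounds do not imply ours, because players who know the game need not make forecasts. We do borrow several ideas from this literature:

- Proposition 2 is the method of Fishelson and Mohri, applied to saddle points.
- Tree-structured environments appear in the swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Daskalakis et al. (2024) compress them with nearly orthogonal vectors. We compress with the polynomial set system of Nisan and Wigderson (1994).
- Nested searches with a noisy block at each step appear in Qiao and Valiant (2021).

The new ingredient is the construction of skew-symmetric games that make such environments hard for external regret.

## 3 Preliminaries

We write $1{:}n$ for $\{1,\dots,n\}$ and $\Delta_n$ for the probability simplex. All constants in $O$, $\Omega$ and $\Theta$ are absolute. A function $K$ of two arguments is *skew* if $K(w',w)=-K(w,w')$.

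For matrix games, $X=Y=\Delta_n$ and $g_i(x,y)=x^\top A_iy$. Define
$$\mathcal V_T(k,n)=\sup_{A_1,\dots,A_k\in[-1,1]^{n\times n}}\ \inf_{\text{algorithm}}\ \max_{i_1,\dots,i_T}\ \mathbb E\,\text{Dual-Gap}_T .$$
The algorithm controls both players, may randomize, and knows $T$ and the matrices. Duplicating matrices or actions shows that $\mathcal V_T$ is nondecreasing in $k$ and $n$. Running Hedge for each player (Freund and Schapire, 1999) and using $|f_t|\le1$ gives
$$\mathcal V_T(k,n)=O\big(\min\{T,\sqrt{T\log n}\}\big).\tag{1}$$

For comparison, suppose that $Y$ is a point. The set
$$\{z\in[-1,1]^k:\ \text{some }x\in X\text{ has }g_i(x)\le z_i\text{ for all }i\}$$
is compact and convex, with diameter at most $2\sqrt k$. Run online gradient descent (Zinkevich, 2003) on it with losses $z\mapsto z_{i_t}$, and play a point $x_t$ that witnesses the current iterate. The regret is at most $2\sqrt{kT}$.

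We also use the $\ell^p$ bound for the discrete Hilbert transform (Bañuelos and Kwaśnicki, 2019). If $1<p\le2$ and $p^*=p/(p-1)$, then every $c\in\ell^p(\mathbb Z)$ satisfies
$$\Big\|\Big(\sum_{t\ne s}\frac{c_t}{t-s}\Big)_{s\in\mathbb Z}\Big\|_p\le\pi\cot\Big(\frac{\pi}{2p^*}\Big)\|c\|_p\le2p^*\|c\|_p.\tag{2}$$

## 4 Main Results

Section 4.1 states the minimax rate, and Section 4.2 treats dictionaries of size two and three. All proofs are in Section 4.3.

### 4.1 The Minimax Duality Gap

**Theorem 1 (Minimax Dual-Gap).** *Let $T,k,n\ge2$ and $N=\min\{T,\log_2n\}$. If $k\ge(\log_2N)^6$, then*
$$\mathcal V_T(k,n)=\Theta\Big(\min\Big\{\sqrt{NT},\ \frac{T\log k}{\log T}\Big\}\Big).$$
*In particular, $\mathcal V_T(k)=\Theta(T\log k/\log T)$ for $(\log_2T)^6\le k\le T$.*

The second term is attained by the following update. Let $a_t=\sum_{j=1}^t1/j$, with $a_0=0$. Choose $(x_1,y_1)$ arbitrarily, and set
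$$(\hat x_s,\hat y_s)=\text{a saddle point of }\sum_{t<s}\frac{f_t}{s-t},\qquad (x_t,y_t)=\frac1{a_{t-1}}\sum_{s<t}\frac{(\hat x_s,\hat y_s)}{t-s}.\tag{3}$$

**Proposition 2 (Dual-Gap bound for harmonic weights).** *Let $T,k\ge2$. For any compact convex $X,Y$ and any dictionary of size $k$, update (3) gives $\text{Dual-Gap}_T\le14\,T\log_2k/\ln T$.*

**Remark 1.** There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for $k^{-1/7}\le\varepsilon\le\varepsilon_0$. A gap of $\varepsilon T$ can be guaranteed for $T\ge k^{C/\varepsilon}$, and it cannot be guaranteed for $2\le T\le k^{c/\varepsilon}$. One player needs only $4k/\varepsilon^2$ rounds.

**Remark 2.** By (1), a nearly linear gap requires $\log n$ to be nearly linear in $T$. For smaller games, Theorem 1 says that knowing the dictionary does not help. If $k\ge(\log_2\log_2n)^6$ and $T\ge\log n\,(\log\log n)^2$, then Hedge is optimal, although it ignores the dictionary. One player beats the Hedge rate whenever $k=o(\log n)$.

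### 4.2 Two and Three Games

**Theorem 3 (Dual-Gap for the smallest dictionaries).** *Let $T,n\ge2$.*

1. *There is an absolute constant $c>0$ such that $\mathcal V_T(2)=\Omega(T^{1/2+c})$.*
2. *If $T\ge n$, then $\mathcal V_T(2,n)=\Theta(\sqrt{T\log n})$.*
3. *If $T\ge(\log_2n)^{105}$, then $\mathcal V_T(3,n)=\Theta(\sqrt{T\log n})$.*

**Remark 3.** Suppose that forecasts $q_t\in\Delta_k$ have calibration error
$$\mathrm{Cal}=\sum_q\Big\|\sum_{t:q_t=q}(e_{i_t}-q)\Big\|_1.$$
Playing a fixed saddle point of $\sum_iq_ig_i$ whenever the forecast is $q$ gives $\text{Dual-Gap}_T\le2\,\mathrm{Cal}$. Our lower bounds therefore imply the $k^{\Omega(1/\varepsilon)}$ and $T^{1/2+c}$ lower bounds for calibration, without sharp constants. They show that this difficulty already arises for external regret in one known zero-sum game with a changing state.

### 4.3 Analysis

**Proof of Proposition 2.** Fix $(u,v)$. Let $\delta_t=f_t(x_t,v)-f_t(u,y_t)\le2$ and $\varphi_s(i)=g_i(\hat x_s,v)-g_i(u,\hat y_s)\in[-2,2]$. Convexity-concavity and the saddle-point property give, respectively,
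$$a_{t-1}\delta_t\le\sum_{s<t}\frac{\varphi_s(i_t)}{t-s},\qquad 0\le\sum_{t<s}\frac{\varphi_s(i_t)}{t-s}.$$
Sum the first inequality over $t$ and the second over $s$. Since $\sum_{t=1}^T(a_T-a_{t-1})=T$,
$$a_T\sum_{t=1}^T\delta_t\le2T+2\sum_{s=1}^T\sum_{i=1}^k\Big|\sum_{t\in1:T,\,t\ne s}\frac{\mathbf 1[i_t=i]}{t-s}\Big|.$$
Take $p^*=2\log_2k$. By Hölder's inequality and (2), the double sum is at most
$$(Tk)^{1/p^*}\cdot2p^*\cdot T^{1/p}=4\sqrt2\,T\log_2k.$$
Finally, $a_T\ge\ln T$. ∎

#### From tracking to duality gaps

In each lower bound, the competitor is the random object $w$ that generates the outcomes. The difficulty is that every value of $w$ is also an action available to the players. They can copy its past, guess its future, or misreport either. The game must make all these choices unprofitable.

**Lemma 4.** *Let $A_1,\dots,A_k:W\times W\to[-1,1]$ be skew, with $W$ finite. Let $(w,i_1,\dots,i_T)$ be random, and let $\mathcal F_t$ be a $\sigma$-field that determines $i_1,\dots,i_{t-1}$. Suppose that random variables $\gamma_t$ satisfy*
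$$\mathbb E[A_{i_t}(w',w)\mid\mathcal F_t]\ge\gamma_t\quad\text{for every fixed }w'\in W.$$
*Then $\mathcal V_T(k,|W|)\ge2\sum_t\mathbb E\gamma_t$.*

*Proof.* Fix the players' random seed, so that $(x_t,y_t)$ is $\mathcal F_t$-measurable. Take $u=v=e_w$. By skewness,
$$f_t(x_t,v)-f_t(u,y_t)=\sum_{w'}\big(x_t(w')+y_t(w')\big)A_{i_t}(w',w).$$
Its conditional expectation is at least $2\gamma_t$. ∎

**Lemma 5.** *Let $\sigma$ be a uniform sign. Given $\sigma$, observe $\ell$ independent signs with mean $c+\beta\sigma$, where $\beta\ge0$ and $|c|+\beta\le1/2$. The posterior mean $\hat\sigma$ satisfies $\mathbb E|\hat\sigma|\le2\beta\sqrt\ell$.*

*Proof.* The quantity $\mathbb E|\hat\sigma|$ equals the total variation distance between the two laws of the observations. The two success probabilities lie in $[1/4,3/4]$ and differ by $\beta$. Each observation therefore contributes KL divergence at most $16\beta^2/3$. Apply Pinsker's inequality. ∎

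**Definition 6.** A *tracking scheme* with $m$ stages, $k_0$ outcomes and margin $\gamma\in(0,1]$ consists of:

- a random element $w$ of a finite set $W$, and a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_m$ on $W$;
- $\mathcal G_j$-measurable maps $P_j:W\to\Delta_{k_0}$;
- a skew kernel $K:W\times W\to[-1,1]^{k_0}$.

For every fixed $w'$ and every $j$, we require
$$\mathbb E[\langle K(w',w),P_j(w)\rangle\mid\mathcal G_j]\ge\gamma\,\mathbf 1[P_j(w')\ne P_j(w)],\tag{T1}$$
$$\mathbb P[P_l(w')=P_l(w)\text{ for some }l>j\mid\mathcal G_j]\le1/2.\tag{T2}$$

Condition (T1) penalizes an action that misreports the current stage. Condition (T2) says that an action is unlikely to be correct again later. Together they make the players pay for a new estimation problem at each stage.

Below, *splitting time into $m$ blocks* means using consecutive, possibly empty, blocks of length at most $\lceil T/m\rceil$. Each round is then preceded by at most $T/m$ rounds of its own block.

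**Lemma 7.** *For any tracking scheme and any integer $d\ge1$,*
$$\mathcal V_T\big(d(k_0+1),\,|W|2^{dm}\big)\ge\tfrac1{128}\min\{\gamma T,\sqrt{dmT}\}.$$

*Proof.* Let $\beta=\frac1{16}\min\{\gamma,\sqrt{dm/T}\}$. Actions are pairs $(w,\sigma)$ with $\sigma\in\{\pm1\}^{m\times d}$. Draw $w$ from the scheme, and draw $\sigma$ uniformly and independently. Split time into $m$ blocks.

In a round of block $j$, draw a uniform $a\in1{:}d$ and a sign $\xi$ with mean $\beta\sigma_{j,a}$. If $\xi=1$, the outcome is $(a,i)$ with $i\sim P_j(w)$. Otherwise it is $(a,*)$.

Let $J=J(w',w)$ be the last stage with $P_J(w')=P_J(w)$. It is symmetric in $w'$ and $w$. Let $Z_a=\sigma_{J,a}-\sigma'_{J,a}$, with $Z_a=0$ if no such stage exists. In row $(w',\sigma')$ and column $(w,\sigma)$, put
$$A_{(a,i)}=\tfrac12K_i(w',w)+\tfrac14Z_a,\qquad A_{(a,*)}=-\tfrac14Z_a .$$
These matrices are skew, with entries in $[-1,1]$. Given $(w,\sigma)$ and the past, the expected entry in a round of block $j$ is
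$$\frac1d\sum_{a=1}^d\Big[\frac{1+\beta\sigma_{j,a}}4\langle K(w',w),P_j(w)\rangle+\frac\beta4\sigma_{j,a}Z_a\Big].\tag{4}$$

Let $\mathcal F_t$ be generated by $\mathcal G_j$ and the earlier outcomes. The likelihood of those outcomes is a $\mathcal G_j$-measurable factor times one factor for each entry of $\sigma$. Hence, given $\mathcal F_t$, the variable $w$ and all entries of $\sigma$ are independent. Moreover, $w$ has the same law as it has given $\mathcal G_j$.

Write $\hat\sigma_a=\mathbb E[\sigma_{j,a}\mid\mathcal F_t]$. Separating the cases $J=j$ and $J\ne j$ gives
$$\mathbb E[\sigma_{j,a}Z_a\mid\mathcal F_t]\ge\mathbb P[J=j\mid\mathcal F_t]-2|\hat\sigma_a|.$$
If $P_j(w')\ne P_j(w)$, the first term of (4) has conditional mean at least $\gamma/8$ by (T1). Otherwise its conditional mean is nonnegative, and $\mathbb P[J=j\mid\mathcal F_t]\ge1/2$ by (T2). In both cases the conditional mean of (4) is at least
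$$\gamma_t:=\frac\beta8-\frac\beta{2d}\sum_a|\hat\sigma_a|.$$
The sign $\sigma_{j,a}$ has been sampled at most $T/(dm)$ times in expectation. Lemma 5 and Jensen's inequality give $\mathbb E|\hat\sigma_a|\le1/8$. Thus $\mathbb E\gamma_t\ge\beta/16$, and Lemma 4 completes the proof. ∎

The trivial scheme, with $|W|=m=k_0=\gamma=1$, recovers the single-player lower bound
$$\mathcal V_T(2d,2^d)\ge\tfrac1{128}\min\{T,\sqrt{dT}\}.\tag{5}$$

#### A scheme with exponentially many stages

**Lemma 8.** *For integers $H\ge2$ and $D\ge1$, there is a tracking scheme with*
$$m=H^D,\qquad\gamma=\frac1{4D},\qquad k_0\le324H^4D^5,\qquad\log_2|W|\le2m\log_2(9HD).$$

*Proof.* Let $M=8HD+1$, and let $q$ be a prime in $[9H^2D^2,18H^2D^2]$.

*Labels.* The nodes of the complete $H$-ary tree of depth $D$ are words $\nu$ over $1{:}H$. Let $w$ assign independent uniform labels $w_\nu\in1{:}M$ to the non-root nodes, of which there are at most $2m$. The stages are the leaves in lexicographic order. The field $\mathcal G_j$ is generated by the labels on the paths to the first $j$ leaves.

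*Outcomes.* A *site* of depth $l$ is a sequence $s=((h_1,c_1),\dots,(h_l,c_l))$ of pairs in $(1{:}H)\times(1{:}M)$. It lies over the node $h_1\cdots h_l$, and its children are the sites $s(h,c)$.

Since $HM\le q$, we may identify the pairs with distinct elements of $\mathbb F_q$. For $s=(s_1,\dots,s_l)$ with $l\ge1$, put
$$S_s=\{(l,\ z,\ s_1z^{l-1}+\dots+s_l):z\in\mathbb F_q\}\subseteq(1{:}D)\times\mathbb F_q^2.$$
The ambient set, of size $k_0=Dq^2$, is the set of outcomes. Distinct sites of equal depth share fewer than $D$ points. Distinct children of one site share none, and neither do sites of different depths.

The *true sites* $s^0,\dots,s^D$ of stage $j$ are obtained by reading the labels of $w$ along the path to leaf $j$. Let $P_j(w)$ be uniform on $S_{s^1}\cup\dots\cup S_{s^D}$. Then $P_j(w')=P_j(w)$ exactly when $w'$ and $w$ agree along this path.

The path to any later leaf contains a later sibling of a node on the path to leaf $j$. There are at most $HD$ such siblings, and their labels are independent of $\mathcal G_j$. A union bound gives (T2), since $HD/M\le1/2$.

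*The kernel.* We use centered versions of the indicator that two labels both equal $c$. For $c,\omega',\omega\in1{:}M$, define
$$\chi_c(\omega',\omega)=\begin{cases}\mathbf 1[c=\omega],&\omega'=\omega,\\[2pt] -\frac1{M-1},&\omega'\ne\omega,\ c\in\{\omega',\omega\},\\[2pt] \frac1{(M-1)(M-2)},&\text{otherwise,}\end{cases}\qquad\psi(\omega',\omega)=\frac{M\,\mathbf 1[\omega'\ne\omega]}{M-1}.$$
Both functions are symmetric. For fixed $\omega'$ and uniform $\omega$, we have $\mathbb E\chi_c=0$ and $\mathbb E\psi=1$.

Set $K_s=0$ at depth $D$. For a site $s$ of smaller depth over the node $\nu$, define
$$B_s=\sum_{h=1}^H\Big(\mathbf 1_{S_{s(h,w_{\nu h})}}-\mathbf 1_{S_{s(h,w'_{\nu h})}}\Big),\qquad\Gamma^\nu_{h,c}=\chi_c(w'_{\nu h},w_{\nu h})\prod_{h'>h}\psi(w'_{\nu h'},w_{\nu h'}),$$
$$K_s=B_s+\sum_{h,c}\Gamma^\nu_{h,c}K_{s(h,c)}.\tag{6}$$
Thus $w$ bets on its own labels and against those of $w'$, mainly along the rightmost path on which they agree. Each $K_s$ is skew and depends only on labels strictly below $\nu$.

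Among the indices $h$ with $w'_{\nu h}=w_{\nu h}$, only the last can have $\Gamma^\nu_{h,c}\ne0$. At an index where the labels differ, $\sum_c|\chi_c|=3/(M-1)$. Therefore
$$\sum_{h,c}|\Gamma^\nu_{h,c}|\le\Big(1+\frac{3H}{M-1}\Big)\Big(\frac M{M-1}\Big)^H\le e^{1/(2D)}.\tag{7}$$
Unrolling (6) writes $K_s$ as a linear combination of the $B_{s'}$ over descendants $s'$ of $s$. By (7), the absolute coefficients at each depth sum to at most $2$. Each $B_{s'}$ has entries in $[-1,1]$, and different depths use different coordinates. Hence $K:=K_{s^0}/2$ has entries in $[-1,1]$.

*Verification of (T1).* Fix $w'$ and an atom of $\mathcal G_j$. This fixes the true sites. Put
$$G_l=\mathbb E[\langle K_{s^l},P_j\rangle\mid\mathcal G_j].$$
For $l<D$, let $s^l$ lie over $\nu$ and $s^{l+1}$ over $\nu h$. The children of $s^l$ have disjoint sets, so
$$\langle B_{s^l},P_j\rangle=\tfrac1D\,\mathbf 1[w'_{\nu h}\ne w_{\nu h}].\tag{8}$$

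Suppose first that $w'_{\nu h}=w_{\nu h}$, and consider the terms of the sum in (6).

- Terms with index below $h$ vanish, because they contain a zero factor $\psi$.
- A term with index $h'>h$ has conditional mean zero, because the unrevealed label $w_{\nu h'}$ enters it only through $\chi_c$.
- At index $h$ only $c=w_{\nu h}$ remains. Its product of factors $\psi$ has mean one and is conditionally independent of $K_{s^{l+1}}$.

Together with (8), this gives $G_l=G_{l+1}$. If the labels agree along the whole path, then $G_0=G_D=0$, as (T1) requires.

Otherwise $G_0=G_l$, where $l$ is the first depth with $w'_{\nu h}\ne w_{\nu h}$. Unroll $K_{s^l}$. Its leading term contributes $1/D$ by (8). We bound the remaining terms pointwise.

- A deeper true site has a coefficient containing the factor $\chi_c=-1/(M-1)$. By the estimates in (7), this coefficient has absolute value at most $2/(M-1)$. By (8), these sites together contribute at most $2/(M-1)\le1/(4D)$ in absolute value.
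- A site $s'$ that is not true has no true child, so $|\langle B_{s'},P_j\rangle|\le H/q$. These sites together contribute at most $2DH/q\le1/(4D)$ in absolute value.

Hence $G_0\ge1/(2D)$, and $K$ has margin $1/(4D)$. ∎

**Proof of Theorem 1.** The upper bound follows from (1) and Proposition 2. For the lower bound, fix an absolute constant $k_1\ge2^{40}$ such that $650k^{23/24}\log_2k\le k$ for all $k\ge k_1$.

Suppose that $N\le k$ or $k<k_1$. In the latter case the hypothesis bounds $N$ by a constant, so $N=O(k)$ in both cases. Then (5) with $d=\lfloor\min\{N,k/2\}\rfloor$ gives $\Omega(\sqrt{NT})$.

Now let $k_1\le k<N$. Put $H=\lfloor k^{1/40}\rfloor$, and let $D$ be the largest integer with $4H^D\log_2k\le N$. Then $1\le D\le\log_2N\le k^{1/6}$. Put $m=H^D$ and $d=\lfloor N/(2m)\rfloor$. We have $N/4\le dm\le N/2$, and the maximality of $D$ gives $d\le2H\log_2k$.

Apply Lemma 7 to the scheme of Lemma 8. The number of matrices is at most
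$$650H^5D^5\log_2k\le650k^{23/24}\log_2k\le k.$$
Since $9HD\le k$, the binary logarithm of the number of actions is at most $2m\log_2k+dm\le N$. Thus
$$\mathcal V_T(k,n)\ge\frac1{128}\min\Big\{\frac T{4D},\ \frac{\sqrt{NT}}2\Big\}.$$
Finally, $D\le\log T/\log H\le80\log T/\log k$. ∎

#### Schemes on a line

With two outcomes, bets at different scales cannot be nearly orthogonal. An action could use a bet on a later jump to profit from earlier movements of the mean. We prevent this by making the means a martingale.

**Definition 9.** A *line scheme* of strength $\alpha\in(0,1/100]$ consists of:

- a random element $w$ of a finite set $W$, with a filtration $(\mathcal G_j)_{j\le m}$;
- a mean-zero martingale $p_j(w)\in[-1,1]$;
- affine functions $\xi\mapsto K(w',w;\xi)$, skew in $(w',w)$, with slope and intercept in $[-1,1]$.

For every fixed $w'$ and every $j$, we require
$$\mathbb E[K(w',w;p_j(w))\mid\mathcal G_j]\ge\alpha\,|p_j(w)-p_j(w')|.\tag{9}$$
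The empty scheme $\varnothing$ has one point, no stages, $K=0$ and strength $1/100$.

Fix $r=10^{-5}$ and $\Omega=\{\pm i/100:50\le i\le99\}$, a set of $100$ points.

**Lemma 10.** *Let $\mathsf S^1,\mathsf S^2$ be line schemes of strengths $\alpha_1,\alpha_2$, and let $0<\tau\le r$. There is a line scheme $\mathsf S^1\oplus_\tau\mathsf S^2$ of strength*
$$\min\{r\alpha_1/2,\ (1-16\tau)\alpha_2\}$$
*with the following structure.*

- *It draws $a$ from $\mathsf S^1$, then a label $\omega\in\Omega$, then an independent $b$ from $\mathsf S^2$. Given $a$, each label has probability at most $1/50$.*
- *Its means are the $\tau p^1_j(a)$, followed by the $\omega+rp^2_j(b)$.*
- *Its filtration is that of $\mathsf S^1$, followed by that of $\mathsf S^2$ enlarged by $(a,\omega)$.*

*Proof.* Write $\operatorname{avg}_\omega$ for the uniform average over $\Omega$.

*A game on the labels.* Let
$$z_0(\omega',\omega;\xi)=\operatorname{sgn}(\omega-\omega')\Big(\xi-\frac{\omega+\omega'}2\Big),\qquad\lambda(\omega')=\operatorname{avg}_\omega z_0(\omega',\omega;0).$$
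The function $\lambda$ is even and bounded by $1$. By skewness it sums to zero, so it sums to zero on each half of $\Omega$. Define
$$18\,z(\omega',\omega;\xi)=z_0(\omega',\omega;\xi)+\mathbf 1[\omega\omega'<0]\big(2\lambda(\omega)-2\lambda(\omega')+8\operatorname{sgn}(\omega)\xi\big).$$
Then $z$ is skew, and its slope and intercept lie in $[-1/2,1/2]$. The added term is nonnegative at $\xi=\omega$, and at $\xi=0$ it averages to $-\lambda(\omega')$. Consequently,
$$z(\omega',\omega;\omega)\ge|\omega-\omega'|/36,\qquad\operatorname{avg}_\omega z(\omega',\omega;\xi)=\kappa(\omega')\xi,\tag{10}$$
for a function $\kappa$ with $|\kappa|\le1/2$. By skewness, $\sum_\omega\kappa(\omega)=0$. Put
$$\zeta(\omega',\omega)=-\mathbf 1[\omega'\ne\omega]\,\frac{99\kappa(\omega')+\kappa(\omega)}{98}.$$
Then $|\zeta|\le1$, and direct summation gives
$$\operatorname{avg}_\omega\zeta(\omega',\omega)=-\kappa(\omega'),\qquad\operatorname{avg}_\omega\zeta(\omega,\omega')=0.\tag{11}$$

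*The law of the label.* Let $e=e(a)$ be $\tau$ times the last mean of $\mathsf S^1$, with $e=0$ if $\mathsf S^1$ is empty. Let $\Sigma=\operatorname{avg}_\omega\omega^2\ge1/4$. For $w=(a,\omega,b)$, set
$$\mathbb P[\omega\mid a]=\frac{1+\omega e/\Sigma}{100},\qquad\mu(w)=\frac{1-4\tau}{1+\omega e/\Sigma}\in[1-8\tau,1].$$
Then $\mathbb E[\omega\mid a]=e$, so the concatenated means form a mean-zero martingale in $[-1,1]$.

*The kernel.* Rescale the two given kernels:
$$U(a',a;\xi)=\tau K^1(a',a;\xi/\tau),\qquad R_c(b',b;\xi)=rK^2\big(b',b;(\xi-c)/r\big).$$
Let $\bar R_c(b';\xi)=\mathbb E_bR_c(b',b;\xi)$. Skewness gives $\mathbb E_b\bar R_c(b;\xi)=0$. Both $|R_c|$ and $|\bar R_c|$ are at most $r+|\xi-c|$.

Write $w'=(a',\omega',b')$ and $e'=e(a')$. Define $K=\mu(w')\mu(w)Q$, where $Q=R_\omega(b',b;\xi)$ if $\omega'=\omega$, and otherwise
$$Q=rU(a',a;\xi)+z(\omega',\omega;\xi)+e\,\zeta(\omega',\omega)-e'\zeta(\omega,\omega')+\frac{\bar R_\omega(b;\xi)-\bar R_{\omega'}(b';\xi)}{99}.$$
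This kernel is skew. When $\omega'=\omega$, its slope is at most $1$ and its intercept at most $r+0.99$ in absolute value. Otherwise both are at most $3r+\frac12+\frac2{99}<1$ in absolute value.

*Stages of $\mathsf S^1$.* The factor $\mu(w)$ turns the expectation over $\omega$ into a uniform average. The terms involving $R$ then cancel, and (10) and (11) give
$$\mathbb E[K(w',w;\xi)\mid a]=(1-4\tau)\mu(w')\big[0.99\,rU(a',a;\xi)+\kappa(\omega')(\xi-e)\big].$$
Substitute $\xi=p_j(w)$ and condition on $\mathcal G_j$. The last term vanishes, because $\mathbb E[e\mid\mathcal G_j]=p_j(w)$. The first term gives (9) with strength $r\alpha_1/2$.

*Stages of $\mathsf S^2$.* Here $\mu(w')\mu(w)$ is $\mathcal G_j$-measurable and at least $1-16\tau$. If $\omega'=\omega$, then (9) follows from the same property of $\mathsf S^2$. Otherwise let $\delta=|\omega-\omega'|\ge1/100$. At $\xi=p_j(w)$ we have $|\xi-\omega|\le r$, so pointwise
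$$Q\ge-2r+\Big(\frac\delta{36}-\frac r2\Big)-2r-\frac{\delta+4r}{99}\ge0.012\,\delta\ge\frac{\delta+2r}{100}\ge\frac{|p_j(w)-p_j(w')|}{100}.$$
Since $\alpha_2\le1/100$, (9) holds with strength $(1-16\tau)\alpha_2$ in both cases. ∎

**Proof of Theorem 3.** The upper bounds follow from (1). For bounded $n$, the lower bounds in parts 2 and 3 follow from (5) with $d=1$. We may therefore assume that $n$ is large.

*Iterating Lemma 10.* Let $\mathsf S_0$ have one stage, with a uniform sign $w=p_1=\sigma$ and kernel $K(\sigma',\sigma;\xi)=(\sigma-\sigma')\xi/2$. It has strength $1/100$. Fix an integer $H\ge2$. Given $\mathsf S_{L-1}$, define
$$\mathsf C_1=\mathsf S_{L-1},\qquad\mathsf C_{i+1}=\mathsf S_{L-1}\oplus_{r^i}\mathsf C_i\quad(i<H),\qquad\mathsf S_L=\varnothing\oplus_{r^H}\mathsf C_H.$$
The scheme $\mathsf S_L$ contains $H$ copies of $\mathsf S_{L-1}$, each at scale $r^H$. Its strength is at least $\frac r2\prod_{i\ge1}(1-16r^i)\ge r/4$ times that of $\mathsf S_{L-1}$. This loss does not depend on $H$. By induction, $\mathsf S_L$ has
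$$m=H^L,\qquad\alpha=\frac{(r/4)^L}{100},\qquad\log_2|W|\le H^L+7(H+\dots+H^L)\le15m.$$

The element $w$ is a sequence of labels and signs drawn in order. The field $\mathcal G_j$ is generated by the draws up to and including the $j$th sign $\sigma_j$. Let $\mathcal G_j^-$ be generated by the draws before that sign. Then $\sigma_j$ is uniform and independent of $\mathcal G_j^-$, and
$$p_j=c_j+\beta\sigma_j,\qquad\beta=r^{HL},$$
where $c_j$ is $\mathcal G_j^-$-measurable. Every value of $p_j$ is an integer multiple of $\beta$.

*Two matrices.* Suppose that $T\ge m/\beta^2$, and put $\rho=\sqrt{m/T}/(4\beta)\le1/4$. For $\xi\in\{\pm1\}$, define
$$A_\xi(w',w)=\tfrac\rho2K(w',w;\xi/\rho)\in[-1,1].$$
Split time into $m$ blocks. In block $j$, draw independent signs $\xi_t$ with mean $\rho p_j(w)$.

Given $\mathcal G_j$, the earlier outcomes carry no further information about $w$. Since $K$ is affine in $\xi$, (9) shows that $A_{\xi_t}(w',w)$ has mean at least $\frac{\rho\alpha}2|p_j(w)-p_j(w')|$ given $\mathcal G_j$ and those outcomes.

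Now let $\mathcal F_t$ be generated by $\mathcal G_j^-$ and the earlier outcomes, and put $\hat\sigma=\mathbb E[\sigma_j\mid\mathcal F_t]$. The two possible values of $p_j(w)$ are $2\beta$ apart, and each has conditional probability at least $(1-|\hat\sigma|)/2$. Hence
$$\mathbb E[A_{\xi_t}(w',w)\mid\mathcal F_t]\ge\tfrac12\rho\alpha\beta\,(1-|\hat\sigma|).$$
Lemma 5, applied given $\mathcal G_j^-$, yields $\mathbb E|\hat\sigma|\le2\rho\beta\sqrt{T/m}=1/2$. By Lemma 4,
$$\mathcal V_T(2,2^{15m})\ge\frac{(r/4)^L}{800}\sqrt{mT}\qquad\text{whenever }T\ge\big(H\cdot10^{10H}\big)^L.\tag{12}$$

For part 1, take $H=(4/r)^4$ and the largest $L\ge0$ allowed in (12). Then $(r/4)^L=m^{-1/4}$, and $m\ge T^{c'}/H$ for an absolute constant $c'>0$. The resulting bound is $m^{1/4}\sqrt T/800=\Omega(T^{1/2+c'/4})$.

For part 2, take $L=1$ and $H=\lfloor(\log_2n)/35\rfloor$. Then $H\cdot10^{10H}\le2^{35H}\le n\le T$, so (12) gives $\Omega(\sqrt{T\log n})$.

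*Three matrices.* Take $H=2$. We turn $\mathsf S_L$ into a tracking scheme with two outcomes. Set $P_j=\big(\frac{1+p_j}2,\frac{1-p_j}2\big)$ and use the kernel $\frac12\big(K(w',w;1),K(w',w;-1)\big)$. Distinct values of $p_j$ differ by at least $\beta$, so (T1) holds with
$$\gamma=\frac{\alpha\beta}2=\frac{(r^3/4)^L}{200}\ge\frac{m^{-52}}{200}.$$

To check (T2), say that $w'$ *matches* at stage $l$ if $p_l(w')=p_l(w)$. For a line scheme, let $\eta_0$ be the largest probability, over $w'$, of a match at some stage. Let $\eta$ be the largest conditional probability of a match after stage $j$, over $w'$, $j$ and atoms of $\mathcal G_j$.

In $\mathsf S^1\oplus_\tau\mathsf S^2$, a match in the second part requires both $\omega'=\omega$ and a match within $\mathsf S^2$. Therefore
$$\eta_0(\mathsf S^1\oplus_\tau\mathsf S^2)\le\eta_0(\mathsf S^1)+\frac{\eta_0(\mathsf S^2)}{50},\qquad\eta(\mathsf S^1\oplus_\tau\mathsf S^2)\le\max\Big\{\eta(\mathsf S^1)+\frac{\eta_0(\mathsf S^2)}{50},\ \eta(\mathsf S^2)\Big\}.$$
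Both quantities vanish for the empty scheme. It follows that
$$\eta_0(\mathsf S_L)\le\frac{\eta_0(\mathsf S_{L-1})}{25},\qquad\eta(\mathsf S_L)\le\eta(\mathsf S_{L-1})+\frac{\eta_0(\mathsf S_{L-1})}{25}.$$
Since $\eta(\mathsf S_0)=0$, we obtain $\eta(\mathsf S_L)\le1/24$, which proves (T2).

Lemma 7 with $d=1$ now gives $\mathcal V_T(3,2^{16m})=\Omega(\sqrt{mT})$ for $T\ge m^{105}$. Taking $m$ to be the largest power of two with $16m\le\log_2n$ proves part 3. ∎

## 5 Conclusion and Discussion

The parallel between OCCO and OCO holds when complexity is measured through the action sets. It fails when complexity is measured through the set of payoffs. One player can replace each action by its $k$ losses. Two players have no equally effective reduction, even though they control both strategies. For $(\log_2T)^6\le k\le T$, their best guarantee on unrestricted action sets is of order $T\log k/\log T$.

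Our bounds are not tight when $k$ is very small and $n$ is very large. For two games, Theorem 3 gives a tiny exponent gain $c$, which we have not tried to optimize. Remark 3 and the forecaster of Noarov (2026) give $\mathcal V_T(2)=O(T^{0.608})$. We do not know whether the exponent of $\mathcal V_T(2)$ equals that of binary calibration.

We also do not know whether the exponent of $\mathcal V_T(k)$ tends to one as the fixed value of $k$ grows. The tree scheme needs new coordinates at every scale, and the line scheme needs martingale means. Either restriction would have to be removed to approach exponent one by these methods.

## References

- R. Bañuelos and M. Kwaśnicki. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Mathematical Journal*, 2019.
- A. R. Cardoso, J. Abernethy, H. Wang and H. Xu. Competing against Nash equilibria in adversarially changing zero-sum games. *ICML*, 2019.
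- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv, 2024.
- M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.
- M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
- D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 1997.
- D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.
- Q. Meng, X. Lei and J. Liu. A modular algorithm for non-stationary online convex-concave optimization. arXiv:2509.07901, 2025.
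- Q. Meng and J. Liu. Online saddle point problem and online convex-concave optimization. arXiv, December 2023.
- N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.
- G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
- B. Peng. High dimensional online calibration in polynomial time. arXiv, 2025.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
- *Sharp Bounds for High-Dimensional Online Calibration.* arXiv:2612.46695, 2027.
- A. Vyas and B. Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
- M. Zhang, P. Zhao, H. Luo and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. *ICML*, 2022.
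- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
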